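# Learning Average-Reward Linear Mixture MDPs of Low Gain Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret for average-reward linear mixture Markov decision processes (MDPs) with $d$ parameters is of order $d\sqrt{\mathrm{sp}(v^*)T}$. We show that $d$ can be replaced by the *gain dimension* $m$ of the instance being learned. This number counts the parameter directions that matter, to first order, for comparing policies in the long run. It can equal one even when all $d$ parameters are needed to predict next-state values. For every weakly communicating instance, our algorithm has regret $\widetilde{\mathcal O}(m\sqrt{\mathrm{sp}(v^*)T})$ plus a gap-free term that is polylogarithmic in $T$. It knows neither the span nor the relevant directions. A polynomial-time version has $m^{3/2}$ in place of $m$. The main tool is a value-targeted regression that uses eligibility traces as instruments. We prove that the leading term is optimal, that an additive term quadratic in $d$ is unavoidable, and that optimism applied separately at each state-action pair cannot achieve our bound.

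## 1 Introduction

Linear mixture MDPs are a basic model for reinforcement learning (RL) with function approximation. The transition kernel is linear in an unknown vector $\theta^*\in\mathbb R^d$. In the average-reward setting, Wu et al. (2022) determined the minimax regret in terms of the diameter. Chae et al. (2024) replaced the diameter by the span of the optimal bias function $v^*$. Their algorithm, UCLK-C, combines value-targeted regression with clipped extended value iteration.

The matching lower bound comes from an instance in which each of the $d$ parameters poses a separate decision problem. Many models are different. Most of their parameters describe how the system moves on its own, and the controller influences only a few quantities. The remaining parameters still affect the values of states, so a learner that tries to predict values must estimate them. For instance, suppose that one of two actions leads to a uniformly random state among $d$, each with an unknown success probability. Predicting values is then a $d$-dimensional problem, while choosing the action requires only one average. This leads to the following question.

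> *Can regret depend only on the number of parameter directions that matter for comparing policies, when the learner does not know these directions?*

We show that it can, up to an additive term. The directions form a subspace of dimension $m$, which depends on both the true kernel and $v^*$. Table 1 lists the leading terms, with $H=\max\{1,\mathrm{sp}(v^*)\}$.

**Table 1: Leading terms of the regret, up to logarithmic factors**

| Result | Regret | Needs the span | Running time |
|---|---|---|---|
| UCLK-C (Chae et al., 2024) | $d\sqrt{HT}+H\sqrt{dT}$ | yes | polynomial |
| Theorem 1, $q=1$ | $m^{3/2}\sqrt{HT}$ | no | polynomial |
| Theorem 1, $q\ge m$ | $m\sqrt{HT}$ | no | $e^{3q}\times$ polynomial |
| Lower bound (Theorem 2) | $m\sqrt{HT}$ | | |

- We introduce the gain dimension $m\le d$. It is at most one plus the rank of the Jacobian of the optimal advantage function. It is at most $n+1$ when actions have a rank-$n$ effect on otherwise arbitrary unichain dynamics (Proposition 1).
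- We give an algorithm, trace regression with clipping (TRACE-C), whose leading regret term depends on $m$ and only logarithmically on $d$ (Theorem 1).
- We construct confidence ellipsoids of radius $\widetilde{\mathcal O}(\sqrt m)$ without identifying the relevant subspace. Individual regression features may span $\mathbb R^d$, but their running sums stay close to this subspace. A deterministic inequality shows that these sums are informative instruments, whether or not the current policy mixes.
- We prove that the leading term is optimal and that regret $\Omega(\min\{T,d^2H\})$ occurs even when $m=1$ (Theorem 2). We also show that entrywise optimism, on which extended value iteration rests, incurs regret $\Omega(\sqrt{dT})$ when $m=1$ (Theorem 3).

Our additive term is of order $d^9$ and also depends polynomially on a diameter-like constant. We do not claim that it is tight.

## 2 Related Work

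**Linear Mixture MDPs.** Value-targeted regression was developed by Ayoub et al. (2020). Zhou et al. (2021) added variance weights, and Zhou and Gu (2022) added uncertainty weights, which we also use. Wan et al. (2024) replace $d$ by the rank of the whole feature map, which is known before learning starts. Value equivalence (Grimm et al., 2020) asks that a model be correct only in its predictions of value functions. In the example of Section 1, the feature rank and the dimension needed for value prediction both equal $d$, while $m=1$.

**Infinite-Horizon Average-Reward Reinforcement Learning.** Span-dependent bounds go back to Bartlett and Tewari (2009). Span clipping appears in Fruit et al. (2018) and Hong et al. (2024), and our planner is the clipped discounted iteration of Chae et al. (2024), applied to one model at a time. Boone and Zhang (2024) and Zamir et al. (2026) obtain optimal tabular rates without knowing the span. From the latter we borrow a clipping level that grows with $T$. Asymptotic bounds for structured MDPs (Ok et al., 2018) adapt to the instance but depend on its gaps.

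**Learning with Nuisance Parameters.** Modeling only the effects of actions is a classical idea in dynamic treatment regimes (Murphy, 2003). Semiparametric bandits achieve regret that depends only on a *known* linear model of these effects (Greenewald et al., 2017; Krishnamurthy et al., 2018). Given options can also shrink the decision problem (Fruit and Lazaric, 2017). In our setting the effects propagate through unknown dynamics, and the relevant subspace is unknown. We take eligibility traces from least-squares temporal difference learning (Boyan, 2002), Gaussian perturbations from Agrawal and Goyal (2013), and the use of several samples from Agrawal and Jia (2017).

## 3 Preliminaries

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$, $[x]_+=\max\{x,0\}$, and $\mathrm{sp}(F)=\max F-\min F$. A state-action pair is denoted by $z=(s,a)$. The letter $C$ denotes an absolute constant that may change from line to line.

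**Infinite-Horizon Average-Reward MDP.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and their sizes do not appear in our regret bounds. The reward $r(z)\in[0,1]$ is known and the kernel $P$ is unknown. For $F:\mathcal S\to\mathbb R$, let $[PF](z)$ and $[\mathbb VF](z)$ be the mean and variance of $F$ under $P(\cdot\mid z)$. The optimality equation for a reward function $f$ is

$$J_f+v_f(s)=\max_{a}\{f(s,a)+[Pv_f](s,a)\}.\tag{1}$$

**Assumption 1.** There is $D\ge1$ such that, for every $f$, equation (1) has a solution with $\mathrm{sp}(v_f)\le D\,\mathrm{sp}(f)$.

In a communicating MDP the diameter is a valid $D$ (Bartlett and Tewari, 2009), although a much smaller value may work. Every weakly communicating MDP satisfies the assumption with some finite $D$. Indeed, the bias of a Blackwell optimal policy solves (1) (Puterman, 1994), and each of the finitely many deterministic policies has a bias that is linear in $f$.

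Fix a solution $(J^*,v^*)$ for $f=r$, and put $H=\max\{1,\mathrm{sp}(v^*)\}$. The learner follows a single trajectory $z_t=(s_t,a_t)$, and

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(J^*-r(z_t)\big).$$

Let $\mathcal M$ be the set of stationary state-action distributions, that is, distributions $\mu$ with $\sum_a\mu(s,a)=\sum_z\mu(z)P(s\mid z)$ for all $s$. Averaging (1) gives

$$J_f=\max_{\mu\in\mathcal M}\langle\mu,f\rangle,\tag{2}$$

where the maximum is attained by a stationary distribution of a greedy policy.

**Linear Mixture MDPs.** We use an affine form of the model. Write $\psi_F(z)=\sum_{s'}\psi(z,s')F(s')$.

**Assumption 2.** We have $P=P_{\theta^*}$, where

$$P_\theta(s'\mid z)=P_0(s'\mid z)+\langle\psi(z,s'),\theta\rangle .$$

The signed kernel $P_0$ has row sums one, and $\|\psi_F(z)\|_2\le\mathrm{sp}(F)$ for all $F$ and $z$. The learner knows $P_0$, the features $\psi(z,s')\in\mathbb R^d$, and a bound $B\ge\max\{1,\|\theta^*\|_2\}$.

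The usual model is $P=\langle\phi,\theta^*\rangle$ with $\|\phi_F\|_2\le1$ for all $F:\mathcal S\to[0,1]$, and it satisfies Assumption 2. To see this, let $\Pi$ project onto the orthogonal complement of the vectors $\phi_{\mathbf 1}(z)$. The equations $\langle\phi_{\mathbf 1}(z),\theta^*\rangle=1$ determine $(I-\Pi)\theta^*$, so we may take $\psi=\Pi\phi$ and $P_0=\langle\phi,(I-\Pi)\theta^*\rangle$. Conversely, if $P_0$ is stochastic, then $\phi=(P_0,\psi)/\sqrt2$ gives a usual model of dimension $d+1$.

**Gain Dimension.** Moving the parameter by $\Delta$ changes the Bellman backup of $v^*$ by $\langle\Delta,\psi_{v^*}(z)\rangle$. We regard this change as an additional reward. If it averages to zero under every stationary distribution, it changes no policy's long-run reward. We therefore define

$$\mathcal U=\mathrm{span}\Big\{\sum_z\mu(z)\psi_{v^*}(z):\mu\in\mathcal M\Big\},\qquad m=\max\{1,\dim\mathcal U\},$$

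and call $m$ the *gain dimension*.

**Proposition 1.**

(i) *If $\psi_{v^*}(s,a)=u(s,a)+g(s)-[Pg](s,a)$ for $\mathbb R^d$-valued functions $u$ and $g$, then $\mathcal U\subseteq\mathrm{span}\{u(z)\}_z$.*

(ii) *Suppose that the optimality equation for $(r,P_\theta)$ has a solution $(J_\theta,v_\theta)$ that is differentiable at $\theta^*$, with $v_{\theta^*}=v^*$. Then $m$ is at most one plus the rank at $\theta^*$ of the Jacobian of the advantage function $r+P_\theta v_\theta-v_\theta-J_\theta$.*

(iii) *Suppose that, for all $\theta$,*
$$P_\theta(\cdot\mid s,a)=\bar P_\theta(\cdot\mid s)+\sum_{i=1}^nf_i(s,a)\,\nu_{i,\theta}(\cdot),$$
*where $\bar P_{\theta^*}$ is a Markov chain with a unique stationary distribution. Then $m\le n+1$.*

Part (i) says that potential-based shaping terms (Ng et al., 1999) do not count toward $m$. Part (iii) includes tabular MDPs with entirely unknown transitions, a unichain default policy, and $n$ state-action pairs that deviate from the default. For these MDPs, our leading term depends on $|\mathcal S|$ only through logarithms.

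## 4 The Proposed Algorithm

TRACE-C is stated in Algorithm 1. It proceeds in episodes and maintains two estimators. The first learns the whole kernel at a coarse accuracy. The second uses traces to sharpen the estimate in the directions that matter. With $c_0$ a sufficiently large absolute constant, the parameters are

$$\iota=5\log\frac{2dBT}{\delta},\quad \beta=c_0d\iota,\quad \tau_\circ=\frac T\beta,\quad \Lambda=\frac{\sqrt{\tau_\circ}}{\beta^{4}},\quad M=\lceil e^{3q}\iota\rceil .$$

The constants $C$ below do not depend on $c_0$.

> **Algorithm 1: Trace Regression with Clipping (TRACE-C)**
>
> **Input:** $P_0$, $\psi$, $B$, horizon $T$, confidence level $\delta\in(0,1)$, search parameter $q\ge1$.
>
> **For** episodes $k=1,2,\dots$, starting at times $t_k$, until $T$ steps have been taken:
>
> 1. Compute $(\hat\theta_k,A_k)$ by (3), $(\tilde\theta_k,\Sigma_k)$ by (5), and $(\bar\theta_k,\Omega_k)$ by (6).
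> 2. Draw independent $\zeta_1,\dots,\zeta_M\sim N(0,I_d)$ and set $\theta^{(j)}=\bar\theta_k+\sqrt{2/q}\,\Omega_k^{-1/2}\zeta_j$.
> 3. Run the planner (7) on each $\theta^{(j)}$. Let $\theta_k$ be a sample with the largest planned gain, and let $(J_k,W_k,\pi_k)$ be its output.
> 4. Set $\mathcal T_k=\emptyset$. **For** $t=t_k,t_k+1,\dots$:
>    - Play $a_t=\pi_k(s_t)$ and observe $s_{t+1}$.
>    - If $\sum_{i=t_k}^t\ell_k(z_i)\ge1$, end the episode.
>    - Otherwise add $t$ to $\mathcal T_k$, compute (4), and end the episode if $\mathrm{tr}(\Sigma_k^{-1}\Xi_{k,t})\ge1$.

The set $\mathcal T_k$ contains every step of episode $k$, except possibly the last. Whether $t\in\mathcal T_k$ is determined before $s_{t+1}$ is drawn. All lemmas about the algorithm assume that

$$T\ge T_0:=2^{16}\beta^9B^2D^2H^4 .$$

This implies $\Lambda\ge256BDH^2$, $\beta\le T$, and $H\iota\le T$.

**Next-State Regression.** Start from $A_1=I/B^2$ and $\hat\theta_1=0$. In episode $k$, define

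$$w_k(z,s')=[P_{\hat\theta_k}(s'\mid z)]_++2\sqrt\beta\,\|\psi(z,s')\|_{A_k^{-1}},\qquad \varphi_k(z,s')=\frac{\psi(z,s')}{w_k(z,s')},$$

with the convention $0/0=0$. Let $G_k(z)=\sum_{s'}\varphi_k(z,s')\psi(z,s')^\top$. Summing over all steps $t$ of episode $k$, we update

$$\begin{aligned}A_{k+1}&=A_k+\sum_tG_k(z_t),\\ A_{k+1}\hat\theta_{k+1}&=A_k\hat\theta_k+\sum_t\Big(\varphi_k(z_t,s_{t+1})-\sum_{s'}P_0(s'\mid z_t)\varphi_k(z_t,s')\Big).\end{aligned}\tag{3}$$

This is weighted ridge regression on the indicator of the next state. The weights also give an uncertainty score and a variance estimate:

$$\ell_k(z)=\mathrm{tr}\big(A_k^{-1}G_k(z)\big),\qquad \sigma_k^2(F;z)=\min_{c\in\mathbb R}\sum_{s'}w_k(z,s')\big(F(s')-c\big)^2 .$$

A sampled $P_\theta$ may have negative entries. Let $Q_\theta$ be the stochastic kernel obtained by normalizing the rows of $[P_\theta]_+$. Call episode $k$ *accurate* if $\|\hat\theta_k-\theta^*\|_{A_k}^2\le\beta$.

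**Lemma 4.1.** *In an accurate episode, the following hold for all $F$ and $z$.*

(a) $\|\psi_F(z)\|_{A_k^{-1}}\le\sqrt{\ell_k(z)}\,\sigma_k(F;z)$.

(b) $[\mathbb VF](z)\le\sigma_k^2(F;z)\le2[\mathbb VF](z)+36\beta\,\ell_k(z)\,\mathrm{sp}(F)^2$.

(c) *If $\|\theta-\theta^*\|_{A_k}\le\beta$, then* $|[Q_\theta F](z)-[P_\theta F](z)|\le2\beta^2\ell_k(z)\,\mathrm{sp}(F)$.

**Value-Targeted Regression with Traces.** For $t\in\mathcal T_k$, put

$$x_t=\psi_{W_k}(z_t),\qquad y_t=W_k(s_{t+1})-[P_0W_k](z_t),\qquad \sigma_t=\sigma_k(W_k;z_t).$$

The conditional mean of $y_t$ is $\langle x_t,\theta^*\rangle$. With sums over $t_k\le i\le t$, define

$$X_t=\sum_ix_i,\quad \tau_t=\tau_\circ+\sum_i\sigma_i^2,\quad e_t=\frac{X_t}{\tau_t},\quad \Xi_{k,t}=\tau_te_te_t^\top+\sum_i\sigma_i^2e_ie_i^\top.\tag{4}$$

We call $e_t$ the *trace*. Let $\bar X_k$, $\bar\tau_k$, and $\Xi_k$ be the values of $X_t$, $\tau_t$, and $\Xi_{k,t}$ at the last $t\in\mathcal T_k$. If $\mathcal T_k$ is empty, they are $0$, $\tau_\circ$, and $0$. With sums over $t\in\mathcal T_1\cup\dots\cup\mathcal T_{k-1}$, set

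$$\tilde\theta_k=\Big(\frac{A_k}\beta+\sum_te_tx_t^\top\Big)^{-1}\Big(\frac{A_k\hat\theta_k}\beta+\sum_te_ty_t\Big),\qquad \Sigma_k=\frac{A_k}\beta+\sum_{j<k}\Xi_j.\tag{5}$$

The matrix inverted in (5) is not symmetric. The next lemma shows that its symmetric part dominates $\Sigma_k/2$ on every trajectory.

**Lemma 4.2.** *For every $\Delta\in\mathbb R^d$,*
$$2\sum_{t\in\mathcal T_k}\langle\Delta,e_t\rangle\langle\Delta,x_t\rangle\ge\Delta^\top\Xi_k\Delta .$$

Let $\lambda_k=\mathrm{tr}(\Sigma_k^{-1}\Xi_k)$ and $\alpha_k=48(\iota+\sum_{j<k}\lambda_j)$. We combine the two estimators as

$$\Omega_k=\frac{A_k}\beta+\frac{\Sigma_k}{\alpha_k},\qquad \bar\theta_k=\Omega_k^{-1}\Big(\frac{A_k\hat\theta_k}\beta+\frac{\Sigma_k\tilde\theta_k}{\alpha_k}\Big).\tag{6}$$

Appendix A defines an event $\mathcal E$ of probability at least $1-\delta$.

**Lemma 4.3.** *On $\mathcal E$, every episode is accurate, $\|\tilde\theta_k-\theta^*\|^2_{\Sigma_k}\le\alpha_k$, and $\|\bar\theta_k-\theta^*\|_{\Omega_k}^2\le2$.*

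The usual squared radius involves $\log\det\Sigma_k$, which is of order $d$. The quantity $\alpha_k$ does not count the growth of the regularizer $A_k/\beta$, and we will show that it is of order $m\iota$.

**Discounted Value Iteration with Clipping.** Let $b_k(z)=\sqrt T\,\ell_k(z)/\beta$ and $\gamma=1-1/T$. Define $\mathrm{Clip}(V)=\min\{V,\min_sV(s)+\Lambda\}$. Given $\theta$, the planner starts from $V=0$ and applies

$$V\leftarrow\mathrm{Clip}\Big(\max_a\{r+b_k+\gamma Q_\theta V\}(\cdot,a)\Big)\tag{7}$$

for $\lceil T\log T\rceil$ rounds. It returns the gain $J=(1-\gamma)\min V$, the function $W=V-\min V$, and a policy $\pi$ that is greedy for $r+b_k+Q_\theta W$. The same $\theta$ is used at all state-action pairs.

Call a pair $(J,W)$ *feasible for $\theta$* if $0\le W\le\Lambda$ and, for all $s$,

$$J+W(s)\le\max_a\{r+b_k+Q_\theta W\}(s,a).$$

**Lemma 4.4.** *The planner's output is feasible. If $(J',W')$ is feasible and $J'\le1$, then the output satisfies $J\ge J'-2/\sqrt T$.*

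## 5 Regret Analysis of TRACE-C

**Theorem 1.** *Under Assumptions 1 and 2, for every $T$, every $q\ge1$, and every initial state, TRACE-C satisfies*

$$\mathrm{Regret}(T)\le C\,m\,\iota\sqrt{\Big(\iota+\frac mq\Big)HT}+2^{16}\beta^9B^2D^2H^4$$

*with probability at least $1-\delta$. It uses $e^{3q}\,\mathrm{poly}(|\mathcal S|,|\mathcal A|,d,T,\iota)$ arithmetic operations.*

Thus any $q\ge m$, for example $q=d$, gives

$$\mathrm{Regret}(T)=\widetilde{\mathcal O}\big(m\sqrt{HT}+d^9B^2D^2H^4\big).$$

The choice $q=1$ runs in polynomial time and replaces $m$ by $m^{3/2}$. The algorithm is not given $\mathcal U$, $H$, or $D$.

**Remark 1.** Exact low dimension is not required. Theorem 1 also holds if, in the definition of $\mathcal U$, each $\psi_{v^*}(z)$ is replaced by $\psi_{v^{z}}(z)$, for any fixed functions $v^z$ with $\mathrm{sp}(v^z-v^*)\le\beta^{-2}$. This tolerance depends on $T$ only logarithmically.

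We now derive the theorem from five lemmas, which are proved in the appendix. If $T<T_0$, the bound is trivial. We therefore assume $T\ge T_0$ and work on $\mathcal E$. Let $K$ be the number of episodes and $\Delta_k=\theta_k-\theta^*$.

**Lemma 5.1.** *On every trajectory, $A_{K+1}\preceq e^\iota A_1$, $\Sigma_{K+1}\preceq e^\iota\Sigma_1$, and $K\le\beta$.*

The gain is not convex in $\theta$, so the standard argument for randomized optimism does not apply directly. The bonus $b_k$ compensates for the second-order error.

**Lemma 5.2.** *In every episode, $J_k\ge J^*-3/\sqrt T$ and $\|\Delta_k\|_{\Omega_k}\le\sqrt\beta$. In particular, $\|\Delta_k\|_{A_k}\le\beta$. Moreover,*

$$|\langle\Delta_k,u\rangle|\le C\sqrt{\iota+m/q}\;\|u\|_{\Omega_k^{-1}}\qquad\text{for all }u\in\mathcal U .$$

Lemmas 4.1(c), 4.4 and 5.2, together with $2\beta^2\Lambda\le\sqrt T/\beta$, give for $t\in\mathcal T_k$

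$$J^*-r(z_t)\le[PW_k](z_t)-W_k(s_t)+\langle\Delta_k,x_t\rangle+2b_k(z_t)+3/\sqrt T.\tag{8}$$

Each episode has at most one step outside $\mathcal T_k$. Hence $\mathrm{Regret}(T)\le I_1+I_2+I_3$, where

$$\begin{aligned}I_1&=K+3\sqrt T+2\sum_k\sum_{t\in\mathcal T_k}b_k(z_t),\\ I_2&=\sum_k\sum_{t\in\mathcal T_k}\big([PW_k](z_t)-W_k(s_t)\big),\\ I_3&=\sum_k\langle\Delta_k,\bar X_k\rangle.\end{aligned}$$

**Regret Term $I_1$.** Since $\sum_{t\in\mathcal T_k}\ell_k(z_t)<1$ and $K\le\beta\le\sqrt T$, we have $I_1\le6\sqrt T$.

**Regret Term $I_2$.** The function $W_k$ need not be close to $v^*$ at every state. However, their difference has small variance along the trajectory.

**Lemma 5.3.** *For every $t\in\mathcal T_k$,*
$$\sum_{i=t_k}^t\sigma_k^2(W_k-v^*;z_i)\le C\beta^{-3}\tau_t .$$
*Furthermore, $\sum_k\bar\tau_k\le CHT$.*

Replacing $W_k(s_t)$ by $W_k(s_{t+1})$ in $I_2$ changes the sum by at most $K\Lambda$. The resulting martingale has increments bounded by $\Lambda$ and total conditional variance at most $\sum_k\bar\tau_k$. By Lemma A.1,

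$$I_2\le K\Lambda+2\Big(\iota\sum_k\bar\tau_k\Big)^{1/2}+\Lambda\iota\le C\sqrt{\iota HT}.$$

**Regret Term $I_3$.** This term involves only the sums $\bar X_k$, and these lie close to $\mathcal U$. Write $\mathrm{dist}_k(x)=\min_{u\in\mathcal U}\|x-u\|_{A_k^{-1}}$.

**Lemma 5.4.** *For every $t\in\mathcal T_k$, we have $\mathrm{dist}_k(X_t)^2\le C\beta^{-3}\tau_t$.*

The regularizer $A_k/\beta$ absorbs a deviation of this size. As a result, the elliptical potential argument needs only $m$ dimensions.

**Lemma 5.5.** *We have $\sum_k\lambda_k\le Cm\iota$, and hence $\alpha_k\le Cm\iota$ for all $k$.*

Write $\bar X_k=u+u'$, where $u$ is the projection of $\bar X_k$ onto $\mathcal U$ in the norm $\|\cdot\|_{\Omega_k^{-1}}$. Since $\Omega_k\succeq\Sigma_k/\alpha_k$ and $\Xi_k\succeq\bar X_k\bar X_k^\top/\bar\tau_k$,

$$\|u\|_{\Omega_k^{-1}}\le\|\bar X_k\|_{\Omega_k^{-1}}\le\sqrt{\alpha_k\lambda_k\bar\tau_k}.$$

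Since $\Omega_k\succeq A_k/\beta$, Lemma 5.4 gives

$$\|u'\|_{\Omega_k^{-1}}\le\sqrt\beta\,\mathrm{dist}_k(\bar X_k)\le C\sqrt{\bar\tau_k}/\beta .$$

Lemma 5.2 then yields

$$I_3\le C\sqrt{\iota+m/q}\sum_k\sqrt{\alpha_k\lambda_k\bar\tau_k}+C\sum_k\sqrt{\bar\tau_k/\beta}\le Cm\iota\sqrt{(\iota+m/q)HT}.$$

The last step uses the Cauchy–Schwarz inequality and Lemmas 5.1, 5.3 and 5.5. Adding the three terms proves the regret bound. The algorithm makes at most $TM$ calls to the planner, which gives the running time. ∎

## 6 Regret Lower Bounds

All instances in this section have $B=1$ and a stochastic $P_0$, so they are also linear mixture MDPs in the usual sense.

**Theorem 2.** *Let $H\ge32$. In each case below there is a $d$-dimensional model, with a family of instances of span at most $H$ and diameter at most $H+1$, such that every algorithm has the stated regret on some instance of the family.*

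(a) *If $1\le m\le d$ and $T\ge m^2H$, the instances have gain dimension at most $m$, and*
$$\mathbb E[\mathrm{Regret}(T)]\ge m\sqrt{HT}/200 .$$

(b) *If $d\ge70$, the instances have gain dimension one, and*
$$\mathbb E[\mathrm{Regret}(T)]\ge\tfrac14\min\{T,\lfloor d^2H/4000\rfloor\}.$$

Part (a) uses the instance of Wu et al. (2022), and we include a short proof for completeness. Part (b) shows that the full dimension must appear in the additive term.

We next return to the example of Section 1. Let $T\ge d$ be a multiple of three and $\epsilon=\sqrt{d/T}/30$. The process starts at a hub, which is the only state where the action matters.

- Action $0$ leads to a state $p_0$. Action $1$ leads to a uniformly random state among $p_1,\dots,p_d$.
- From $p_0$, the process moves to *win* with probability $1/2+\epsilon$. From $p_i$, $i\ge1$, it does so with probability $1/2+\theta_i$. Otherwise it moves to *loss*.
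- Both *win* and *loss* return to the hub. The reward is $1$ at *win* and $0$ elsewhere.

Here $\psi_{v^*}(p_i,a)$ is the $i$th unit vector, so these features span $\mathbb R^d$. Every stationary distribution puts equal mass on $p_1,\dots,p_d$, so $m=1$. Every state reaches the hub within two steps, so we may take $D=4$.

Call an algorithm *entrywise optimistic* if it maintains numbers $U_{t,i}$ with the following two properties.

1. For every valid $\theta$, with probability at least $0.9$, we have $U_{t,i}\ge\theta_i$ for all $t$ and $i$.
2. At the hub, it plays action $1$ whenever $\frac1d\sum_iU_{t,i}>\epsilon$.

This is the rule produced by extended value iteration, which maximizes over its confidence set separately at each $p_i$.

**Theorem 3.** *At $\theta^*=0$, every entrywise optimistic algorithm has expected regret at least $\sqrt{dT}/180$.*

On the same instance, TRACE-C with $q=1$ has regret $\widetilde{\mathcal O}(\sqrt T+d^9)$. Better confidence sets alone therefore cannot give Theorem 1.

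## 7 Conclusion

The leading term of the regret in a weakly communicating linear mixture MDP is controlled by its gain dimension. Parameters that affect values but not the long-run comparison of policies cost only an additive term, and the learner need not know which parameters these are.

Three questions remain open. The first is whether the rate $m\sqrt{HT}$ can be reached in polynomial time. The second is the correct additive term: its dependence on $d$ lies between $d^2$ and $d^9$, and we do not know whether it must involve $D$. The third is whether Assumption 1 can be weakened to the optimality equation for the single reward $r$.

## A Concentration Inequalities

A quantity indexed by $t$ is *predictable* if it is determined before $s_{t+1}$ is drawn.

**Lemma A.1** (Freedman, 1975). *Let $\xi_t$ be martingale differences with $|\xi_t|\le R$, and let $V_t$ be the sum of their conditional variances up to time $t$. For fixed $0<\eta\le1/R$, with probability at least $1-e^{-\iota}$,*
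$$\sum_{i\le t}\xi_i\le\eta V_t+\iota/\eta\qquad\text{for all }t.$$
*Consequently, with probability at least $1-Te^{-\iota}$, we have $\sum_{i\le t}\xi_i\le2\sqrt{\iota V_t}+R\iota$ for all $t\le T$.*

The second statement follows from a union bound over $\eta=1/(jR)$ for $j=1,\dots,T$.

**Lemma A.2.** *Fix $k$ and $R$. Let $F$ be determined before the first transition of episode $k$, with $\mathrm{sp}(F)\le R$. With probability at least $1-2Te^{-\iota}$, the following hold for all $t\le T$, with sums over $t_k\le i\le t$:*

$$V:=\sum_i[\mathbb VF](z_i)\le4R\sum_i\big[F(s_i)-[PF](z_i)\big]_++18R^2\iota,$$

$$\sum_i\big([PF](z_i)-F(s_i)\big)\le2\sqrt{\iota V}+2R\iota .$$

*Proof.* Shift $F$ into $[0,R]$ and write

$$[\mathbb VF](z_i)=\big([PF^2](z_i)-F^2(s_{i+1})\big)+\big(F^2(s_{i+1})-F^2(s_i)\big)+\big(F^2(s_i)-[PF](z_i)^2\big).$$

The first terms are martingale differences bounded by $R^2$, with total conditional variance at most $4R^2V$. Lemma A.1 with $\eta=1/(8R^2)$ bounds their sum by $V/2+8R^2\iota$. The second terms sum to at most $R^2$. The third term is at most $2R[F(s_i)-[PF](z_i)]_+$. Rearranging gives the first claim.

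For the second claim, replace $F(s_i)$ by $F(s_{i+1})$, at a total cost of at most $R$, and apply Lemma A.1. ∎

The next lemma follows the recursion of Dani et al. (2008) and Zhou et al. (2021). It allows the normalizing matrix to grow faster than the covariance of the noise.

**Lemma A.3.** *Let $0\prec Z_0\preceq Z_1\preceq\dots\preceq Z_T\preceq e^\iota Z_0$ be predictable $d\times d$ matrices. Let $\xi_t$ be martingale differences with conditional covariances $N_t\preceq Z_t-Z_{t-1}$ and $\|\xi_t\|^2_{Z_t^{-1}}\le1/\beta$. With probability at least $1-2e^{-\iota}$, for all $t\le T$,*

$$\Big\|\sum_{i\le t}\xi_i\Big\|_{Z_t^{-1}}^2\le2\sum_{i\le t}\mathrm{tr}(Z_i^{-1}N_i)+5\iota\le7d\iota .$$

*Proof.* Let $S_t=\sum_{i\le t}\xi_i$, $Y_t=\|S_t\|^2_{Z_t^{-1}}$, and $L_t=\sum_{i\le t}\mathrm{tr}(Z_i^{-1}N_i)$. Concavity of $\log\det$ gives $L_t\le\log(\det Z_t/\det Z_0)\le d\iota$, which is the last inequality.

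With $R_t=S_{t-1}^\top(Z_{t-1}^{-1}-Z_t^{-1})S_{t-1}$, we have

$$Y_t-Y_{t-1}=-R_t+2S_{t-1}^\top Z_t^{-1}\xi_t+\|\xi_t\|_{Z_t^{-1}}^2 .$$

Writing $\Gamma=Z_t-Z_{t-1}$,

$$Z_{t-1}^{-1}-Z_t^{-1}=Z_t^{-1}\big(\Gamma+\Gamma Z_{t-1}^{-1}\Gamma\big)Z_t^{-1}\succeq Z_t^{-1}N_tZ_t^{-1}.$$

Hence the martingale difference $c_t=2S_{t-1}^\top Z_t^{-1}\xi_t\mathbf 1\{Y_{t-1}\le\beta\}$ has conditional variance at most $4R_t$, and $|c_t|\le2$. Lemma A.1 with $\eta=1/4$ gives $\sum_{i\le t}(c_i-R_i)\le4\iota$.

The variables $\|\xi_i\|^2_{Z_i^{-1}}$ lie in $[0,1]$, so Lemma A.1 with $\eta=1$ bounds their sum by $2L_t+\iota$. Since $7d\iota\le\beta$, induction on $t$ shows that every indicator equals one and that $Y_t\le2L_t+5\iota$. ∎

**The event $\mathcal E$.** We apply Lemma A.1 once to $I_2$ and Lemma A.3 twice. We apply Lemma A.2 once to $-v^*$ and to at most $2d+1$ functions per episode. We also use three Gaussian events per episode, each failing with conditional probability at most $e^{-\iota}$. Let $\mathcal E$ be the event that all these conclusions hold. There are at most $T$ episodes, so $\Pr(\mathcal E^c)\le16dT^2e^{-\iota}\le\delta$.

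## B Confidence Ellipsoids

### B.1 Proof of Lemma 4.1: Properties of the Weights

Fix $z$. Abbreviate $p=P(s'\mid z)$, $w=w_k(z,s')$, and $\omega=\|\psi(z,s')\|_{A_k^{-1}}$. Then $\ell_k(z)=\sum_{s'}\omega^2/w$, and accuracy gives

$$p\le w\le p+3\sqrt\beta\,\omega.\tag{9}$$

(a) Assumption 2 implies $\sum_{s'}\psi(z,s')=0$. Thus $\|\psi_F(z)\|_{A_k^{-1}}\le\sum_{s'}\omega\,|F(s')-c|$ for every $c$. Apply the Cauchy–Schwarz inequality and minimize over $c$.

(b) The lower bound follows from $p\le w$. If $3\sqrt\beta\omega\le p$, then $w\le2p$. Otherwise $w\le6\sqrt\beta\omega$. In both cases, $w\le2p+36\beta\omega^2/w$. Taking $c=[PF](z)$ gives the upper bound.

(c) Suppose that $P_\theta(s'\mid z)<0$. Then $p<\beta\omega$ and $|P_\theta(s'\mid z)|\le\beta\omega$. By (9), $w\le2\beta\omega$, so $|P_\theta(s'\mid z)|\le2\beta^2\omega^2/w$. The negative part of the row therefore has mass $\nu\le2\beta^2\ell_k(z)$. Finally,

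$$Q_\theta-P_\theta=[-P_\theta]_+-\frac\nu{1+\nu}[P_\theta]_+$$

is a difference of two nonnegative measures of mass $\nu$. ∎

### B.2 Proof of Lemma 4.2: Traces as Instruments

Let $S_t=\langle\Delta,X_t\rangle$. Within this proof, put $S_{t_k-1}=0$ and $\tau_{t_k-1}=\tau_\circ$. The arithmetic-geometric mean inequality gives

$$\frac{2S_tS_{t-1}}{\tau_t}\le\frac{S_t^2\,\tau_{t-1}}{\tau_t^2}+\frac{S_{t-1}^2}{\tau_{t-1}}.$$

Since $\tau_t-\tau_{t-1}=\sigma_t^2$, it follows that

$$2\langle\Delta,e_t\rangle\langle\Delta,x_t\rangle=\frac{2S_t(S_t-S_{t-1})}{\tau_t}\ge\frac{S_t^2}{\tau_t}-\frac{S_{t-1}^2}{\tau_{t-1}}+\sigma_t^2\frac{S_t^2}{\tau_t^2}.$$

Summing over $t\in\mathcal T_k$ proves the claim. ∎

### B.3 Proof of Lemma 5.1: The Number of Episodes

Apply Assumption 2 with $F$ equal to the sign of each coordinate of $\psi(z,\cdot)$. This gives $\sum_{s'}\|\psi(z,s')\|_2\le2d$. Since $w_k\ge2\|\psi\|_2/\sqrt{\|A_k\|_2}$, we obtain $\mathrm{tr}\,G_k(z)\le d\sqrt{\|A_k\|_2}$. Therefore $\|A_{K+1}\|_2\le1+dT\sqrt{\|A_{K+1}\|_2}$, which implies $\|A_{K+1}\|_2\le4d^2T^2$.

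Next, $\|X_t\|_2^2/\tau_t\le T^2\Lambda^2/\tau_\circ\le T^2$, so $\sum_k\mathrm{tr}\,\Xi_k\le2T^3$. Recall that $A_1=I/B^2$, $\Sigma_1=A_1/\beta$, and $\beta\le T$. Both matrix bounds now follow from $6d^2B^2T^4\le e^\iota$.

For $X\succeq0$ we have $\det(I+X)\ge1+\mathrm{tr}X$. Hence every episode except the last at least doubles $\det A_k$ or $\det\Sigma_k$. This gives $K\le1+2d\iota/\log2\le\beta$. ∎

### B.4 Proof of Lemma 4.3: The Confidence Radii

*The next-state estimator.* For step $t$ of episode $k$, let $Z_t=A_k+\sum_{i=t_k}^tG_k(z_i)$, with $Z_0=A_1$. Let $\xi_t$ be $\varphi_k(z_t,s_{t+1})$ minus its conditional mean, multiplied by the indicator that episode $k$ is accurate.

By (9), the conditional covariance of $\xi_t$ is at most $G_k(z_t)$. Also $\|\varphi_k\|_{A_k^{-1}}\le1/(2\sqrt\beta)$, so Lemma A.3 applies. If episodes $1,\dots,k-1$ are accurate, then (3) gives

$$A_k(\hat\theta_k-\theta^*)=-A_1\theta^*+\sum_{t<t_k}\xi_t .$$

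Thus $\|\hat\theta_k-\theta^*\|_{A_k}\le1+\sqrt{7d\iota}\le\sqrt\beta$. By induction, all episodes are accurate.

*The trace estimator.* In an accurate episode, Lemma 4.1(a), the Cauchy–Schwarz inequality, and $\sum_{i=t_k}^t\ell_k(z_i)<1$ give

$$\sum_{i=t_k}^t\|x_i\|_{A_k^{-1}}\le\sqrt{\tau_t}\qquad\text{for }t\in\mathcal T_k.\tag{10}$$

For step $t$ of episode $k$, now take

$$Z_t=\Sigma_k+\sum_{i\in\mathcal T_k,\;i\le t}\sigma_i^2e_ie_i^\top,$$

with $Z_0=\Sigma_1$. Let $\xi_t=e_t(y_t-\langle x_t,\theta^*\rangle)$ if $t\in\mathcal T_k$ and the episode is accurate, and let $\xi_t=0$ otherwise.

The traces are predictable. Lemma 4.1(b) bounds the conditional covariance of $\xi_t$ by $\sigma_t^2e_te_t^\top$. By (10), $\|\xi_t\|_{Z_t^{-1}}\le\Lambda\sqrt{\beta/\tau_\circ}\le\beta^{-1/2}$. Since $\Sigma_k\preceq Z_t\preceq\Sigma_{k+1}$ during episode $k$, Lemma A.3 yields

$$\Big\|\sum_{t<t_k}\xi_t\Big\|_{\Sigma_k^{-1}}^2\le2\sum_{j<k}\lambda_j+5\iota .$$

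Put $\Delta=\tilde\theta_k-\theta^*$. Lemma 4.2 and (5) give

$$\frac12\|\Delta\|_{\Sigma_k}^2\le\Delta^\top\Big(\frac{A_k}\beta+\sum_te_tx_t^\top\Big)\Delta=\Big\langle\Delta,\;\frac{A_k(\hat\theta_k-\theta^*)}\beta+\sum_{t<t_k}\xi_t\Big\rangle .$$

The vector $A_k(\hat\theta_k-\theta^*)/\beta$ has $\Sigma_k^{-1}$-norm at most one, because $\Sigma_k\succeq A_k/\beta$. Therefore

$$\|\Delta\|_{\Sigma_k}^2\le8\Big(1+2\sum_{j<k}\lambda_j+5\iota\Big)\le\alpha_k .$$

*The combined estimator.* The nonnegative quadratic

$$\theta\mapsto\|\theta-\hat\theta_k\|_{A_k}^2/\beta+\|\theta-\tilde\theta_k\|_{\Sigma_k}^2/\alpha_k$$

equals its minimum plus $\|\theta-\bar\theta_k\|^2_{\Omega_k}$. Its value at $\theta^*$ is at most two. ∎

## C Planning and Optimism

### C.1 Proof of Lemma 4.4: Value Iteration with Clipping

Let $\mathcal L$ be the map in (7). It is monotone, and $\mathcal L(V+c)=\mathcal LV+\gamma c$ for constants $c$. Since $\mathcal L0\ge0$, the iterates increase. The final iterate therefore satisfies

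$$V\le\mathcal LV\le\max_a\{r+b_k+\gamma Q_\theta V\}.$$

Subtracting $\gamma\min V$ and using $W\ge0$ proves feasibility.

Given a feasible $(J',W')$, put $V'=W'-\Lambda+J'/(1-\gamma)$. Since $W'-\Lambda\le0$, feasibility gives $V'\le\max_a\{r+b_k+\gamma Q_\theta V'\}$. Clipping is monotone and fixes $V'$, so $V'\le\mathcal LV'$. Also $V'-T\le0$. After $N=\lceil T\log T\rceil$ rounds,

$$V\ge\mathcal L^N(V'-T)\ge V'-\gamma^NT\ge V'-1 .$$

Hence $J\ge J'-(\Lambda+1)/T\ge J'-2/\sqrt T$. ∎

### C.2 Proof of Lemma 5.2: Optimism of the Best Sample

*The samples.* Let $\mu^*\in\mathcal M$ attain the maximum in (2) for $f=r$. Define

$$\mathcal K=\{z:\beta^2\ell_k(z)\le1\},\qquad c=\sum_{z\in\mathcal K}\mu^*(z)\psi_{v^*}(z).$$

Both are determined before the samples are drawn. Let $\Pi$ be the orthogonal projection onto $\Omega_k^{-1/2}\mathcal U$. Each of the following events has conditional probability at least $1-e^{-\iota}$:

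1. $\|\zeta_j\|_2\le\sqrt d+\sqrt{2(\log M+\iota)}$ for all $j$.
2. $\|\Pi\zeta_j\|_2\le\sqrt m+\sqrt{2(\log M+\iota)}$ for all $j$.
3. $\langle\zeta_j,\Omega_k^{-1/2}c\rangle\ge\sqrt q\,\|c\|_{\Omega_k^{-1}}$ for some $j$.

The first two follow from Gaussian concentration. The third follows from $\Pr(N(0,1)\ge\sqrt q)\ge e^{-3q}$ for $q\ge1$.

We have $\log M\le3q+\iota$ and $\|\bar\theta_k-\theta^*\|_{\Omega_k}\le\sqrt2$. The first event therefore gives $\|\theta^{(j)}-\theta^*\|_{\Omega_k}\le C\sqrt{d+\iota}\le\sqrt\beta$ for all $j$. The second gives the claimed bound on $\mathcal U$. By the third, some sample $\theta=\theta^*+\Delta$ satisfies

$$\langle\Delta,c\rangle\ge0,\qquad\|\Delta\|_{A_k}\le\beta .$$

By Lemma 4.4, it remains to construct a feasible pair for this $\theta$ with gain $J^*-1/\sqrt T$.

*A linearized MDP.* Write $\ell=\ell_k(z)$, and define

$$h(z)=\langle\Delta,\psi_{v^*}(z)\rangle\,\mathbf 1\{z\in\mathcal K\}.$$

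On $\mathcal K$, Lemma 4.1(b) gives $\sigma_k^2(v^*;z)\le H^2/2+36H^2/\beta\le H^2$. By Lemma 4.1(a),

$$|h(z)|\le\min\{\beta\sqrt\ell\,H,\;H\}.$$

Apply Assumption 1 to $f=r+h$. By (2), $J_f\ge J^*+\langle\Delta,c\rangle\ge J^*$. Also $\mathrm{sp}(v_f)\le3DH$. Shift $v_f$ so that $g=v_f-v^*$ takes values in $[0,\Gamma]$, where $\Gamma=4DH$.

Set $\kappa=\sqrt T/(16\beta^3)$, which is at least $\Gamma$, and define

$$W'=v_f+g^2/\kappa .$$

Then $\mathrm{sp}(W')\le2\Gamma\le\Lambda$.

Fix a state $s$, and let $z=(s,a)$ attain the maximum in (1) for $f$. Subtracting the optimality inequality for $v^*$ gives $[Pg](z)-g(s)\ge-h(z)$. Hence

$$[Pg^2](z)-g(s)^2\ge[\mathbb Vg](z)+2g(s)\big([Pg](z)-g(s)\big)\ge[\mathbb Vg](z)-2\Gamma|h(z)|.$$

It follows that

$$r(z)+[PW'](z)-W'(s)\ge J^*-h(z)+\frac{[\mathbb Vg](z)-2\Gamma|h(z)|}{\kappa}.\tag{11}$$

*Case I: $z\notin\mathcal K$.* Here $h(z)=0$ and $b_k(z)\ge\sqrt T/\beta^3\ge\mathrm{sp}(W')$. Thus $b_k(z)+[Q_\theta W'](z)\ge[PW'](z)$, and (11) gives

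$$r(z)+b_k(z)+[Q_\theta W'](z)-W'(s)\ge J^* .$$

*Case II: $z\in\mathcal K$.* Here

$$[P_\theta W'](z)=[PW'](z)+h(z)+\langle\Delta,\psi_{g+g^2/\kappa}(z)\rangle .$$

The map $x\mapsto x+x^2/\kappa$ is 3-Lipschitz on $[0,\Gamma]$. By Lemma 4.1(a) and (b),

$$|\langle\Delta,\psi_{g+g^2/\kappa}(z)\rangle|\le3\beta\sqrt\ell\,\sigma_k(g;z)\le\frac{\sigma_k^2(g;z)}{2\kappa}+\frac92\kappa\beta^2\ell\le\frac{[\mathbb Vg](z)}\kappa+6\kappa\beta^2\ell .$$

Lemma 4.1(c) gives $[Q_\theta W'](z)\ge[P_\theta W'](z)-4\kappa\beta^2\ell$. Finally, since $T\ge T_0$,

$$\frac{2\Gamma|h(z)|}\kappa\le\kappa\beta^2\ell+\frac{\Gamma^2H^2}{\kappa^3}\le\kappa\beta^2\ell+\frac1{\sqrt T}.$$

Combining these bounds with (11) and $b_k(z)=16\kappa\beta^2\ell$ yields

$$r(z)+b_k(z)+[Q_\theta W'](z)-W'(s)\ge J^*-1/\sqrt T .$$

Hence $(J^*-1/\sqrt T,\;W'-\min W')$ is feasible for $\theta$. ∎

## D Regret Analysis and Proofs

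In this appendix, sums over $i$ range over $t_k\le i\le t$ for some $t\in\mathcal T_k$. We repeatedly use

$$\sum_i\ell_k(z_i)<1,\qquad T\le\beta\tau_t,\qquad\Lambda\le\beta^{-4}\sqrt{\tau_t}.$$

### D.1 Proof of Lemma 5.3: Variance Terms

Let $E=W_k-v^*$, so that $\mathrm{sp}(E)\le2\Lambda$. The optimality equation gives $[Pv^*](z_i)-v^*(s_i)\le J^*-r(z_i)$. Together with (8), this implies

$$E(s_i)-[PE](z_i)\le\langle\Delta_k,x_i\rangle+2b_k(z_i)+3/\sqrt T .$$

By (10) and $\|\Delta_k\|_{A_k}\le\beta$, the positive parts sum to at most $\beta\sqrt{\tau_t}+5\sqrt T\le6\beta\sqrt{\tau_t}$. Lemmas A.2 and 4.1(b) now give

$$\sum_i\sigma_k^2(E;z_i)\le C\big(\Lambda\beta\sqrt{\tau_t}+\beta\Lambda^2\big)\le C\beta^{-3}\tau_t .$$

Since $\sigma_k(\cdot\,;z)$ is a seminorm, Lemma 4.1(b) also gives

$$\bar\tau_k\le\tau_\circ+4\sum_{t\in\mathcal T_k}[\mathbb Vv^*](z_t)+72\beta H^2+C\beta^{-3}\bar\tau_k .$$

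Here $72\beta H^2\le\tau_\circ$, and $C\beta^{-3}\le1/2$ when $c_0$ is large enough. Rearranging and summing over the $K\le\beta$ episodes yields

$$\sum_k\bar\tau_k\le4T+8\sum_{t=1}^T[\mathbb Vv^*](z_t).$$

Apply Lemma A.2 from time one to $F=-v^*$, which satisfies $F(s)-[PF](s,a)\le1$. It bounds the last sum by $4HT+18H^2\iota\le22HT$. ∎

### D.2 Proof of Lemma 5.4: Traces Stay Close to $\mathcal U$

We prove the lemma in the generality of Remark 1. The other proofs use $\mathcal U$ only as a fixed subspace of dimension at most $m$, so this also proves the remark. Let $\bar\psi(z)=\psi_{v^z}(z)$. For Theorem 1 itself, take $v^z=v^*$.

*Replacing $x_i$ by $\bar\psi(z_i)$.* Lemma 4.1(b) gives

$$\sum_i\sigma_k^2(v^*-v^{z_i};z_i)\le\beta^{-4}(T+36\beta)\le C\beta^{-3}\tau_t .$$

Combining this with Lemmas 4.1(a) and 5.3 and the Cauchy–Schwarz inequality,

$$\Big(\sum_i\|x_i-\bar\psi(z_i)\|_{A_k^{-1}}\Big)^2\le C\beta^{-3}\tau_t.\tag{12}$$

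It therefore suffices to bound $\mathrm{dist}_k(\sum_i\bar\psi(z_i))$. By (10) and (12), we also have

$$\sum_i\|\bar\psi(z_i)\|_{A_k^{-1}}\le C\sqrt{\tau_t}.\tag{13}$$

*Cancellation in the remaining directions.* At the start of the episode, choose an $A_k$-orthonormal basis $\{n_j\}$ of $\mathcal U^\perp$. By duality,

$$\mathrm{dist}_k(x)^2=\sum_j\langle n_j,x\rangle^2\le\|x\|^2_{A_k^{-1}}.$$

Let $f_j(z)=\langle n_j,\bar\psi(z)\rangle$. Since $A_k\succeq I/B^2$, we have $\|n_j\|_2\le B$, and so $|f_j|\le2BH$.

Take $f=f_j$ or $f=-f_j$. By the definition of $\mathcal U$, the reward $f$ averages to zero under every $\mu\in\mathcal M$. Thus $J_f=0$ by (2). Assumption 1 gives a function $F=-v_f$ with $\mathrm{sp}(F)\le4BDH\le\Lambda$ and

$$f(s,a)\le[PF](s,a)-F(s)\qquad\text{for all }(s,a).$$

In particular, $[F(s_i)-[PF](z_i)]_+\le|f(z_i)|$. The two parts of Lemma A.2 then imply

$$\sum_if(z_i)\le C\Big(\iota\Lambda\sum_i|f(z_i)|\Big)^{1/2}+C\Lambda\iota .$$

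This holds for both signs, so we may square it and sum over $j$. Using $\sum_j|f_j(z)|\le\sqrt d\,\|\bar\psi(z)\|_{A_k^{-1}}$ and (13), we obtain

$$\mathrm{dist}_k\Big(\sum_i\bar\psi(z_i)\Big)^2\le C\iota\sqrt d\,\Lambda\sqrt{\tau_t}+Cd\iota^2\Lambda^2\le C\beta^{-3}\tau_t .$$

Together with (12), this proves the lemma. ∎

### D.3 Proof of Lemma 5.5: An $m$-Dimensional Potential

*Each episode has $\lambda_k\le9$.* For $t\in\mathcal T_k$, Lemma 4.1 gives

$$\sigma_t^2\le37\beta\Lambda^2\le\tau_\circ,\qquad\|x_t\|^2_{\Sigma_k^{-1}}\le\beta\sigma_t^2\le\tau_\circ .$$

Let $t$ be the last element of $\mathcal T_k$. The second stopping rule did not fire before $t$, so

$$\|X_t-x_t\|_{\Sigma_k^{-1}}\le\sqrt{\tau_t},\qquad\sum_{t_k\le i<t}\sigma_i^2\|e_i\|^2_{\Sigma_k^{-1}}\le1 .$$

Thus $\tau_t\|e_t\|^2_{\Sigma_k^{-1}}\le4$, and $\lambda_k\le4+4+1=9$. Consequently,

$$\lambda_k\le4\log(1+\lambda_k)\le4\log\frac{\det(\Sigma_k+\Xi_k)}{\det\Sigma_k}.$$

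*Splitting the determinant.* Let the columns of $O$ and $N$ be orthonormal bases of $\mathcal U$ and $\mathcal U^\perp$, and let empty determinants equal one. By the Schur complement formula,

$$\Phi(\Sigma):=\log\det\Sigma-\log\det(N^\top\Sigma N)=-\log\det(O^\top\Sigma^{-1}O).$$

The second expression shows that $\Phi$ is increasing in $\Sigma$. With Lemma 5.1, it also gives $\Phi(\Sigma_{K+1})-\Phi(\Sigma_1)\le m\iota$.

Using $\Sigma_k+\Xi_k\preceq\Sigma_{k+1}$, $\Sigma_k\succeq A_k/\beta$, and $\log\det(I+X)\le\mathrm{tr}X$, we obtain

$$\frac{\lambda_k}4\le\Phi(\Sigma_{k+1})-\Phi(\Sigma_k)+\beta\,\mathrm{tr}\big((N^\top A_kN)^{-1}N^\top\Xi_kN\big).$$

Now $x^\top N(N^\top A_kN)^{-1}N^\top x=\mathrm{dist}_k(x)^2$. By (4) and Lemma 5.4, the last term is at most

$$C\beta^{-2}\Big(1+\sum_{t\in\mathcal T_k}\frac{\sigma_t^2}{\tau_t}\Big)\le C\beta^{-2}\Big(1+\log\frac{\bar\tau_k}{\tau_\circ}\Big)\le C\beta^{-2}\iota,$$

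where we used $\bar\tau_k\le(T+1)\tau_\circ$. Summing over the $K\le\beta$ episodes proves the lemma. ∎

## E Examples and Lower Bounds

### E.1 Proof of Proposition 1

(i) The function $g(s)-[Pg](s,a)$ has mean zero under every $\mu\in\mathcal M$.

(ii) Let $g(s)=\nabla_\theta v_\theta(s)$ at $\theta^*$. The gradient of the advantage at $(s,a)$ is

$$\psi_{v^*}(s,a)+[Pg](s,a)-g(s)-\nabla_\theta J_\theta .$$

Apply (i) with $u$ equal to this gradient plus $\nabla_\theta J_\theta$.

(iii) Let $\mu\in\mathrm{span}\,\mathcal M$ have total mass zero and satisfy $\langle\mu,f_i\rangle=0$ for all $i$. Its state marginal is invariant under $\bar P_{\theta^*}$ and has mass zero, so it vanishes. Hence $\sum_z\mu(z)P_\theta(\cdot\mid z)=0$ for every $\theta$, which gives $\sum_z\mu(z)\psi_{v^*}(z)=0$. The linear map that defines $\mathcal U$ thus vanishes on a subspace of codimension at most $n+1$. ∎

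### E.2 Proof of Theorem 2

We use the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Two sign vectors are *neighbors* if they differ in one coordinate.

**Part (a).** There are two states, $0$ and $1$, with rewards $0$ and $1$, and the process starts at $0$. Let $\mathcal A=\{\pm1\}^m$ and $\epsilon=(m/15)\sqrt{H/T}\le1/15$. For $u\in\{\pm1\}^m$, set

$$P(1\mid0,a)=\frac{1+\epsilon\langle a,u\rangle/m}{H},\qquad P(0\mid1,a)=\frac1H .$$

This corresponds to $\psi(0,a,1)=-\psi(0,a,0)=a/\sqrt m$ and $\theta=\epsilon u/(H\sqrt m)$, padded with zeros to dimension $d$. The gain dimension is at most $m$, the diameter is $H$, and $v^*(1)-v^*(0)=H/(2+\epsilon)$.

At state $0$, each coordinate with $a_j\ne u_j$ adds at least $4\epsilon/(5m)$ to the Bellman gap of $a$. The initial state minimizes $v^*$, so the expected regret is at least the expected sum of these gaps.

The transition probability from $0$ to $1$ is at most $3/(2H)$. By induction, $\Pr(s_t=0)\ge2/5$ for all $t$. The trajectory laws of neighbors have KL divergence at most $16\epsilon^2T/(m^2H)=16/225$, and hence total variation distance at most $1/5$.

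For uniformly random $u$, it follows that $\Pr(s_t=0,\;a_{t,j}\ne u_j)\ge1/10$ for all $t$ and $j$. The average regret is therefore at least $4\epsilon T/50\ge m\sqrt{HT}/200$.

**Part (b).** Let $\mathcal A=\{\pm1\}^d$. The initial state $o$ has reward $0$, and for each $a\in\mathcal A$ there is a state $p_a$ with reward $1$. The instance indexed by $u\in\mathcal A$ has the following transitions.

- At $o$, action $a$ leads to $p_a$ with probability $1/H$, and otherwise stays at $o$.
- At $p_a$, action $a$ stays with probability $1/2+\langle a,u\rangle/(2d)$, and otherwise leads to $o$.
- Every other action at $p_a$ leads to $o$.

The nonzero features are $\pm a/\sqrt d$, and $\theta=u/(2\sqrt d)$. The diameter is $H+1$. Equation (1) is solved by $J^*=1$ and $v^*(s)=H\,\mathbf 1\{s=p_u\}$. Thus $\psi_{v^*}$ is nonzero at only one pair, and the gain dimension is one.

Let $T'=\min\{T,\lfloor d^2H/4000\rfloor\}$, and let $N$ count the steps among the first $T'$ that are spent outside $o$. Then $\mathrm{Regret}(T)\ge T'-N$.

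Consider a modified process in which the probability $1/2+\langle a,u\rangle/(2d)$ is truncated to $[1/4,3/4]$. In this process, $\Pr(s_t\ne o)\le4/H$ by induction, so

$$\mathbb E[N]\le4T'/H\le d^2/1000 .$$

Let $Y$ be its trajectory of length $T'$. For neighbors, the laws of $Y$ have KL divergence at most $\frac{d^2}{1000}\cdot\frac{16}{3d^2}<\frac1{180}$. Draw $u$ uniformly. Its coordinates are independent, so the mutual information satisfies

$$I(u;Y)\le\sum_jI(u_j;Y\mid u_{-j})\le d/180 .$$

Let $\mathcal H$ be the event that $Y$ visits some $p_a$ with $|\langle a,u\rangle|>d/2$. Under the product of the marginal laws of $u$ and $Y$, Hoeffding's inequality bounds the probability of $\mathcal H$ by $2e^{-d/8}\,\mathbb E[N]\le e^{-d/16}$. The data processing inequality therefore gives

$$\Pr(\mathcal H)\le\frac{d/180+\log2}{d/16}\le\frac14 .$$

Markov's inequality gives $\Pr(N>T'/2)\le8/H\le1/4$. Trajectories outside $\mathcal H$ have the same probability in the original and the modified process. Hence, in the original process, $N\le T'/2$ with probability at least $1/2$. The average regret is at least $T'/4$. ∎

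### E.3 Proof of Theorem 3

Fix $i\ge1$. Compare $\theta=0$ with the parameter whose $i$th coordinate is $4\epsilon$ and whose other coordinates are zero. The expected number of visits to $p_i$ is at most $T/(3d)$, and $\mathrm{kl}(1/2,1/2+4\epsilon)\le48\epsilon^2$. The KL divergence between the trajectory laws is thus at most $16/900$, and their total variation distance is below $0.1$.

By the first property of entrywise optimism, under $\theta=0$ we have $\min_tU_{t,i}\ge4\epsilon$ with probability at least $0.8$. By Markov's inequality, this holds for at least half of the indices with probability at least $0.6$. With probability at least $0.9$, all $U_{t,i}$ are nonnegative.

With probability at least $1/2$, therefore, $\frac1d\sum_iU_{t,i}\ge2\epsilon$ at all times, and the algorithm plays action $1$ on all $T/3$ visits to the hub. The expected regret equals $\epsilon$ times the expected number of such plays. It is therefore at least $\epsilon T/6=\sqrt{dT}/180$. ∎
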